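# The Exact Rate of Learning From Noisy Examples

Claude

*Autonomous unpublished manuscript*

**Keywords:** Concept learning, classification noise, sample complexity, proper learning, strong converse

**Abstract.** How much is one noisy example worth to a learning algorithm? Angluin and Laird bounded the number of randomly mislabeled examples needed to select a good rule from a class of $N$ rules, and later work determined this number up to a constant factor. We determine it exactly to first order. At fixed confidence the worst-case number is $(\ln N\pm O(\sqrt{\ln N}))/\Psi$, uniformly in the noise bound $\eta$ and the tolerance $\epsilon\le1/4$, where $\Psi$ is an explicit function of these two parameters. For small tolerance $\Psi\sim c\epsilon$, where $c-\ln(1-c)=(1-2\eta)\ln\frac{1-\eta}{\eta}$. Minimizing disagreements does not attain this rate; at high noise it needs about twice as many examples as the procedure given here. We also find the exact rates for procedures that may output a rule outside the class, both for finite classes and for classes of given Vapnik-Chervonenkis dimension.

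## 1. Introduction

Unreliable labels make each example less informative. In communication theory the corresponding loss is known exactly: a channel has a capacity, below which reliable transmission is possible and above which it almost always fails. In this paper we establish a threshold of the same kind for learning with classification noise.

Our main contribution is the sharp form of Theorem 2 of Angluin and Laird (1988). It consists of a new identification procedure and a lower bound that matches it in the leading constant. The rest of this section describes the problem, the standard solution, and earlier work.

### 1.1 The identification problem

Imagine a technician who must choose one of many proposed screening rules. One of them is correct, but the only evidence is an assay that gives the wrong answer on a random fraction of the specimens. The technician wants to know how many assays to order.

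Formally, a *rule* is a function from a countable universe $U$ to $\{0,1\}$. A class $\mathcal L$ of rules is known. A target $f\in\mathcal L$ and a distribution $D$ on $U$ are not. Examples $\langle x,y\rangle$ are independent. The point $x$ is drawn from $D$, and the label $y$ is $f(x)$, reversed with probability $\eta_0$. The procedure is told only a bound $\eta$ with $\eta_0\le\eta$ and $0<\eta<1/2$. Throughout,

$$h=1-2\eta .$$

The *error* of a rule $g$ is $d(g,f)=\Pr_D[g(x)\ne f(x)]$. A procedure, possibly randomized, *succeeds* if its output has error less than $\epsilon$. It is *proper* if its output always belongs to $\mathcal L$, as in Angluin and Laird's theorem.

### 1.2 An example: Minimizing disagreements

Angluin and Laird observed that $g$ disagrees with a random example with probability

$$\eta_0+(1-2\eta_0)\,d(g,f). \tag{1}$$

They deduced that, for $|\mathcal L|=N$, a rule with the fewest disagreements on $2\ln(2N/\delta)/(\epsilon h)^2$ examples succeeds with probability at least $1-\delta$.

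The standard Chernoff argument gives more. Put

$$c_0=1-2\sqrt{\eta(1-\eta)}\ \ge\ h^2/2 .$$

Let $Z=\mathbf 1[g(x)\ne y]-\mathbf 1[f(x)\ne y]$ and $s=\sqrt{\eta/(1-\eta)}$. Then $E\,s^Z\le1-c_0\,d(g,f)$. By Markov's inequality and a union bound, a rule $\hat g$ with the fewest disagreements on $m$ examples satisfies

$$\Pr[d(\hat g,f)\ge\epsilon]\le Ne^{-c_0\epsilon m}. \tag{2}$$

Thus $\ln(N/\delta)/(c_0\epsilon)$ examples suffice. We shall see that for small $\epsilon$ the constant $c_0$ is correct for this strategy, but not for the problem.

### 1.3 Related research

Laird (1987) reduced the dependence on the tolerance from $\epsilon^{-2}$ to $\epsilon^{-1}$, with a constant slightly weaker than that in (2). The constant $c_0$ also appears in the on-line bound of Ben-David, Pál, and Shalev-Shwartz (2009). Lower bounds of Simon (1996) and Aslam and Decatur (1996) show that the order $\ln(N/\delta)/(\epsilon h^2)$ is optimal in the worst case. Gentile and Helmbold (1998) sharpened such lower bounds by information-theoretic methods. Diochnos (2026) gives a recent survey.

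For classes of finite Vapnik-Chervonenkis (VC) dimension, Massart and Nédélec (2006) showed that noise can force a logarithmic factor. Zhivotovskiy and Hanneke (2016) refined these bounds using local entropy. Optimal rates are now known without noise (Hanneke, 2016), under Tsybakov noise (Hanneke, Wang, & Xu, 2026), and in the agnostic model (Mathiasen, Qian, & Zhivotovskiy, 2026). All of these leave a constant factor undetermined. Kontorovich and Pinelis (2019) obtain exact lower bounds in the agnostic model, which is a different problem.

Several of our tools are borrowed. Haussler, Kearns, and Schapire (1994) compared prediction error with information gain. Without noise, randomized prediction from $N$ rules makes at most $\log_4N$ expected mistakes (Karlin & Peres, 2017; see Brânzei & Peres, 2019), and Theorem 3 rests on a noisy counterpart of that fact. Our passage from on-line prediction to a single rule adapts ideas of Littlestone (1989), Cesa-Bianchi, Conconi, and Gentile (2004), and Zhang (2005). The lower bounds use the strong converse argument of Wolfowitz (1957). To our knowledge, the rate function $\Psi$, the update that attains it, and the matching constants are new.

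## 2. What is a noisy example worth?

We first state the results for finite classes and evaluate the rate. We then compare it with the rate of minimizing disagreements.

### 2.1 The exact rate

Let $H$ be the binary entropy and $\mathrm{kl}(p,q)$ the binary relative entropy, both with natural logarithms. On the triangle $T=\{(p,q):0\le p\le q\le 1/2\}$ define

$$I(p)=H(\eta+hp)-H(\eta),\qquad \Phi(p,q)=\mathrm{kl}(p,q)+I(p),\qquad \Delta(p,q)=p(1-q)+q(1-p).$$

To interpret these, suppose the target is positive with probability $p$, and each rival is independently positive with probability $q$. Then $\Delta$ is the error of a rival. The two terms of $\Phi$ are the information about the target carried by the point and by its label.

For $0\le\epsilon\le1/2$ define

$$\Psi(\epsilon)=\min\{E\,\Phi(p,q):\ (p,q)\text{ a random point of }T,\ E\,\Delta(p,q)=\epsilon\}.$$

Both $\Phi$ and $\Delta$ are continuous on $T$, so $\Psi$ is the lower boundary of the convex hull of a compact plane set. In particular, $\Psi$ is convex, and the minimum is attained by a distribution with finite support.

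**Theorem 1** Let $N\ge3$, $0<\epsilon\le1/4$, $0<\delta<1$, and $R=\Psi(\epsilon)$.

(a) For every class of $N$ rules, a proper procedure succeeds with probability at least $1-\delta$ from

$$m\ \ge\ \frac{\big(\sqrt{\ln N}+600\sqrt{\ln(8/\delta)}\big)^2}{R} \tag{3}$$

examples.

(b) There is a class of $N$ rules with the following property. For every $t>0$, a proper procedure that uses

$$m\ \le\ \frac{\ln N-t\sqrt{\ln N}}{R}$$

examples succeeds with probability at most $100/t^2$ for some target and distribution, at noise rate $\eta$.

So at any fixed confidence the worst-case sample size is $(1+o(1))\ln N/\Psi(\epsilon)$, uniformly in $\epsilon$ and $\eta$. The same holds if $\delta\to0$ with $\ln(1/\delta)=o(\ln N)$. Parts (a) and (b) are proved in Sections 3 and 4.

To evaluate $\Psi$, put

$$c_2=2(\ln2-H(\eta)),\qquad c_3=h\ln\frac{1-\eta}{\eta},$$

and let $c_1\in(0,1)$ be the solution of

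$$c_1-\ln(1-c_1)=c_3 .$$

**Theorem 2** For $0\le\epsilon\le1/2$,

$$c_1\epsilon\ \le\ \Psi(\epsilon)\ \le\ \min\{c_1\epsilon(1+2\epsilon),\ c_2\epsilon\}.$$

Moreover $h^2\le c_1<c_2<1.4h^2$.

PROOF: Let $\psi(z)=-z-\ln(1-z)=\sum_{n\ge2}z^n/n$, so that $c_3=2c_1+\psi(c_1)$. We use the expansions

$$\ln2-H\Big(\frac{1-z}2\Big)=\sum_{n\ge1}\frac{z^{2n}}{2n(2n-1)},\qquad c_3=\sum_{n\ge1}\frac{2h^{2n}}{2n-1}.$$

The first gives $c_2\le(2\ln2)h^2<1.4h^2$. The second gives $c_3\ge2h^2+\psi(h^2)$, and hence $c_1\ge h^2$.

Let $(p,q)\in T$ with $p>0$. Put $\mu=1-2p$ and $a=p(1-p)=(1-\mu^2)/4$. Since $\eta+hp=(1-h\mu)/2$, the expansions give

$$c_3-\frac{I(p)}a=\sum_{n\ge2}\frac{2h^{2n}}{n(2n-1)}\sum_{j=1}^{n-1}(1-\mu^{2j}).$$

Because $\mu^{2j}+\mu^{2(n-j)}\ge2\mu^n$, the inner sum is at most $(n-1)(1-\mu^n)$. The right side is therefore strictly less than

$$\sum_{n\ge2}\frac{c_1^n(1-\mu^n)}n=\psi(c_1)-\psi(c_1\mu).$$

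It follows that

$$I(p)>a\,\big(2c_1+\psi(c_1\mu)\big). \tag{4}$$

Taking $p=1/2$ gives $c_2>c_1$.

Next, for $0\le z<1$,

$$\mathrm{kl}(p,q)=\int_0^{q-p}\frac{s\,ds}{(p+s)(1-p-s)}\ \ge\int_0^{q-p}\frac{s\,ds}{a+s}\ \ge\ z(q-p)-a\psi(z).$$

The last step holds because $\int_0^b\big(z-\frac s{a+s}\big)ds$ has maximum $a\psi(z)$, attained at $b=az/(1-z)$. Take $z=c_1\mu$ and add (4). Since $\Delta=2a+\mu(q-p)$, we obtain $\Phi\ge c_1\Delta$. By continuity this holds on all of $T$, which proves the lower bound.

For the upper bound, take $p=(1-c_1)q$ and choose $q$ so that $\Delta=\epsilon$. Then $q\le\epsilon$. Concavity gives $I(p)\le c_3p$, and $\ln(1+z)\le z$ gives

$$\mathrm{kl}(p,q)\le p\ln(1-c_1)+c_1q+2c_1^2q^2 .$$

Adding these,

$$\Phi\le c_1(p+q)+2c_1^2q^2=c_1\Delta+2c_1q^2\le c_1\epsilon(1+2\epsilon).$$

Finally, mixing the points $(0,0)$ and $(1/2,1/2)$ gives $\Psi(\epsilon)\le c_2\epsilon$. ■

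If the output may lie outside the class, the rate becomes $2\epsilon$ times the capacity of the binary symmetric channel.

**Theorem 3** Theorem 1 remains true if the word "proper" is deleted from both parts and $R=c_2\epsilon$.

We prove this together with Theorem 1. Table 1 compares the constants. Its last column is explained in Section 5.

*Table 1.* Rates per example, divided by $\epsilon$, as $\epsilon\to0$. Larger is better.

| $\eta$ | $c_0$ (fewest disagreements) | $c_1$ (proper) | $c_2$ (unrestricted) | $c_3$ (VC classes) |
|---|---|---|---|---|
| 0.01 | 0.801 | 0.971 | 1.274 | 4.503 |
| 0.10 | 0.400 | 0.665 | 0.736 | 1.758 |
| 0.25 | 0.134 | 0.255 | 0.262 | 0.549 |
| 0.40 | 0.0202 | 0.0401 | 0.0403 | 0.0811 |

### 2.2 Is minimizing disagreements optimal?

A routine large-deviation calculation shows that the gap between $c_0$ and $c_1$ is not an artifact of the bound (2).

**Theorem 4** Fix $\eta$ and $\gamma>0$, and then any sufficiently small $\epsilon$. There are classes of $N$ rules on which minimizing disagreements over $m=\lfloor\ln N/((1+\gamma)c_0\epsilon)\rfloor$ examples fails with probability tending to 1 as $N\to\infty$.

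PROOF: Let $U=\{0,1\}^{N-1}$, with independent coordinates equal to 1 with probability $\epsilon$. The target is the zero rule, its rivals are the coordinate functions, and $\eta_0=\eta$. Each rival has error $\epsilon$.

Condition on the set of reversed labels. With probability tending to 1 it has size $(\eta+o(1))m$. Put $j=\lfloor\epsilon m\sqrt{\eta(1-\eta)}\rfloor$. A rival strictly beats the target if it is positive on exactly $j+1$ reversed examples and exactly $j$ others. By Stirling's formula this has probability $e^{-m(A+o(1))}$, where, with $s=\sqrt{\eta/(1-\eta)}$,

$$A=\eta\,\mathrm{kl}(\epsilon/s,\epsilon)+(1-\eta)\,\mathrm{kl}(\epsilon s,\epsilon)=c_0\epsilon+O_\eta(\epsilon^2).$$

These $N-1$ events are conditionally independent, and $A<(1+\gamma)c_0\epsilon$ for small $\epsilon$. So one of them occurs with probability tending to 1. ■

In the limit of small tolerance, the usual strategy therefore needs more examples than necessary by the factor

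$$c_1/c_0\ \ge\ h^2/c_0=1+2\sqrt{\eta(1-\eta)}.$$

## 3. A procedure that attains the rate

We describe a procedure $W$ in two versions. The *proper version* proves Theorem 1(a), and the *unrestricted version* proves the corresponding part of Theorem 3.

### 3.1 Motivation for the procedure $W$

The procedure keeps positive weights on the rules, summing to 1. The weight of the target starts at $1/N$, so its logarithm can rise by at most $\ln N$. We want it to rise quickly whenever a rule drawn from the weights has large error.

Bayes' formula does this unevenly. A target in a small minority gains a great deal from an example, while a target opposed by a small minority gains very little. The proper version corrects the imbalance by moving some weight from the minority to the majority before it looks at the label.

A point $x$ divides the rules into two *sides* according to their value at $x$. Suppose the side opposing a rule $g$ has weight $w$. We rescale the two sides so that this weight becomes $r$, and then apply Bayes' formula with noise rate $\eta$. The weight of $g$ is multiplied by

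$$u=\frac{1-r}{1-w}\,e^{-X_r},\qquad X_r=\begin{cases}\ln\dfrac{1-\eta-hr}{1-\eta}&\text{if }y=g(x),\\[2mm] \ln\dfrac{\eta+hr}{\eta}&\text{if }y\ne g(x).\end{cases} \tag{5}$$

If $g$ is the target and $\eta_0=\eta$, then $EX_r=-k(r)$, where

$$k(r)=\mathrm{kl}(\eta,\eta+hr).$$

The function $k$ is convex and increasing, with $k(0)=0$, $k(1/2)=c_2/2$, and $k(1)=c_3$. For $p\le1/2$ and $\mu=1-2p$, direct calculation gives

$$\begin{gathered}I(p)=p\,k(1-p)+(1-p)\,k(p),\qquad k(p)+k(1-p)\ge c_2,\\ I'(p)=k(1-p)-k(p)=h\ln\frac{1+h\mu}{1-h\mu}\ge2h^2\mu .\end{gathered} \tag{6}$$

The amount of weight to move is determined by a supporting line of $\Psi$ at $\epsilon$. Choose $\alpha$ and $\beta$ with

$$\Phi\ge\beta\Delta-\alpha\ \text{ on }T,\qquad \beta\epsilon-\alpha=\Psi(\epsilon).$$

The point $(0,0)$ shows that $\alpha\ge0$, so $\beta\ge\Psi(\epsilon)/\epsilon\ge h^2$. The point $(1/2,1/2)$ shows that

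$$\beta(1/2-\epsilon)\le c_2/2-\Psi(\epsilon)\le h^2(0.7-\epsilon),$$

so $\beta\le2h^2$ when $\epsilon\le1/4$. For the unrestricted version we put $\beta=c_2$ and $\alpha=0$ instead. In both versions,

$$R=\beta\epsilon-\alpha,\qquad h^2\le\beta\le2h^2,\qquad h^2\epsilon\le R\le1.4h^2\epsilon. \tag{7}$$

**Lemma 1** In the proper version, for each $q\in[0,1/2]$ the function $F(p)=\Phi(p,q)-\beta\Delta(p,q)$ has a unique minimizer $p=p(q)$ on $[0,q]$, and it is positive if $q>0$. Let $(w,r)$ be $(q,p)$ or, if $q>0$, $(1-q,1-p)$. In either case

$$\ln\frac{1-r}{1-w}+k(r)=\beta w+F(p)\ \ge\ \beta w-\alpha .$$

PROOF: The case $q=0$ is immediate, so let $q>0$. The function $F$ is strictly convex, since

$$F''(p)=\frac1{p(1-p)}-\frac{h^2}{(\eta+hp)(1-\eta-hp)}>0 .$$

Also $F'(0+)=-\infty$, and $F'(q)=I'(q)-\beta(1-2q)\ge0$ by (6) and (7). Hence the minimizer is unique, lies in $(0,q]$, and satisfies $F'(p)=0$. Put

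$$G_1=\ln\frac pq+k(1-p)-\beta(1-q),\qquad G_0=\ln\frac{1-p}{1-q}+k(p)-\beta q .$$

By (6), $F'(p)=G_1-G_0$ and $F(p)=pG_1+(1-p)G_0$. Therefore $G_0=G_1=F(p)\ge-\alpha$. ■

Thus the target gains at the required rate whichever side it is on. It will follow that a rule drawn at a random time has expected error slightly below $\epsilon$. To find a single good rule without further data, $W$ draws several candidates and tests each on examples that played no part in producing it.

### 3.2 Concise description of $W$

Let $m$ satisfy (3). Put

$$L=\ln(8/\delta),\qquad \sigma=\sqrt{\frac L{h^2\epsilon m}},$$

and let $J$ be the least integer with $4^{-J}\le\sigma$. By (3) and (7), $\sigma<1/500$.

For $1\le t\le m$, the *window* of $t$ consists of the examples whose index is at least $t$ and greater than $\lceil m/2\rceil$. Its size $n_t$ is at least $(m-t+1)/3$. Put $\sigma_t=\sqrt{L/(h^2\epsilon n_t)}$.

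*Table 2.* The procedure $W$.

1. Give each rule weight $1/N$. For $t=1,\dots,m$, let $q_t(x)$ be the current weight of the lighter side at $x$, and do the following.
   - 1.1 Record a distribution $\nu_t$ on rules.
     - *Proper version:* $\nu_t$ is given by the current weights.
     - *Unrestricted version:* to draw from $\nu_t$, choose $\theta$ uniformly in $[0,1]$. The resulting rule follows the lighter side at $x$ if $\theta<k(q_t(x))/c_2$, and the heavier side otherwise.
   - 1.2 Read $\langle x_t,y_t\rangle$. In the proper version only, rescale the lighter and heavier sides to weights $p$ and $1-p$, where $p=p(q_t(x_t))$.
   - 1.3 Multiply the weights of the rules agreeing with $y_t$ by $1-\eta$ and the others by $\eta$. Normalize.
2. Let $g_0\in\mathcal L$ have the fewest disagreements on the first $\lceil m/2\rceil$ examples.
3. For each level $i=1,\dots,J$, draw $\lceil4^iL\rceil$ independent *candidates* $(t,g)$, with $t$ uniform in $\{1,\dots,m\}$ and $g$ drawn from $\nu_t$. The *margin* of such a candidate is $\tau=8i\sigma_t$. Discard the candidate if $\tau>1$.
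4. For each remaining candidate, let $\hat a$ be the disagreement rate of $g$ minus that of $g_0$ on the window of $t$. Output the rule with the least *score* $\hat a+2\tau h\epsilon$. If no candidate remains, output $g_0$.

Ties are broken in any fixed way. Lemma 1 and (6) give $p(1/2)=1/2$, so sides of equal weight are treated alike.

### 3.3 Proof of correctness of $W$

Call a candidate *good* if $d(g,f)<(1-4\tau)\epsilon$. Write $d_0=d(g_0,f)$ and $h_0=1-2\eta_0\ge h$.

PROOF OF PART (a) OF THEOREMS 1 AND 3: Four things must be excluded:

- The distributions $\nu_t$ have too large an average error.
- The reference rule $g_0$ has error at least $6\epsilon$.
- No good candidate is drawn.
- Some remaining candidate, with error $d$, has $|\hat a-h_0(d-d_0)|>\tau h(\epsilon+d)$.

Lemmas 3–6 show that all four are avoided with probability at least $1-4e^{-L}\ge1-\delta$. Suppose they are. A remaining candidate with $d\ge\epsilon$ has score at least

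$$h_0(d-d_0)-\tau h(d-\epsilon)\ \ge\ h_0(\epsilon-d_0).$$

A good candidate is not discarded, and its score is at most

$$h_0(d-d_0)+4\tau h\epsilon\ <\ h_0(\epsilon-d_0).$$

So the output has error less than $\epsilon$. ■

Let $\epsilon_t$ be the expected error of a rule drawn from $\nu_t$. It is determined by the first $t-1$ examples. Let $u_t$ be the factor (5) applied to the target at step $t$.

**Lemma 2** For $0<\rho\le1/9$, conditionally on the first $t-1$ examples,

$$E\,u_t^{-\rho}\le\exp\big(\rho\alpha-\rho\beta(1-9\rho)\epsilon_t\big).$$

PROOF: The factor $u_t$ is at least as large for a correct label as for a reversed one, so we may assume that this label is reversed with probability exactly $\eta$. Fix $x_t=x$, and let $w$ and $r$ be as in (5) for the target. Let $\lambda(x)$ be the probability that a rule drawn from $\nu_t$ is wrong at $x$. Define

$$V(r)=\begin{cases}2k(r)&\text{if }r\le1/2,\\ 4h^2&\text{if }r>1/2.\end{cases}$$

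We claim that

$$E[\ln u_t\mid x]\ge\beta\lambda-\alpha,\qquad V(r)\le8h^2\lambda. \tag{8}$$

In the proper version $\lambda=w$, and the first inequality is Lemma 1. If $w\le1/2$, then $r\le w$, and convexity of $k$ gives $V(r)\le2c_2w$. If $w>1/2$, then $r\ge w$ and $V(r)=4h^2$. In both cases the second inequality follows.

In the unrestricted version $r=w$ and $E[\ln u_t\mid x]=k(w)$. If $w\le1/2$, then $k(w)=c_2\lambda$ and $V(r)=2c_2\lambda$. If $w>1/2$, then $\lambda=1-k(1-w)/c_2\ge1/2$, and $k(w)\ge c_2\lambda$ by (6). This proves (8).

Lemma 8 of the Appendix, together with (8) and $h^2\le\beta$, gives

$$E[u_t^{-\rho}\mid x]\le e^{\rho\alpha-z},\qquad z=\rho\beta(1-8\rho)\lambda(x).$$

Since $0\le z\le2\rho$, we have

$$e^{-z}\le1-(1-\rho)z\le1-\rho\beta(1-9\rho)\lambda(x).$$

Now average over $x$, using $E\lambda(x)=\epsilon_t$. ■

**Lemma 3** With probability at least $1-e^{-L}$, the average $\bar\epsilon$ of $\epsilon_1,\dots,\epsilon_m$ is at most $(1-290\sigma)\epsilon$.

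PROOF: Apply Lemma 2 successively with $\rho=\sigma$. The product

$$\prod_{t\le m}u_t^{-\sigma}\exp\big(\sigma\beta(1-9\sigma)\epsilon_t-\sigma\alpha\big)$$

has expectation at most 1, so it is at most $e^L$ with probability at least $1-e^{-L}$. The final weight of the target is at most 1, so $\prod_tu_t\le N$. On this event, therefore,

$$\beta(1-9\sigma)m\bar\epsilon\ \le\ \alpha m+\ln N+L/\sigma\ =\ \beta\epsilon m-(Rm-\ln N)+\sigma h^2\epsilon m .$$

By (3) and (7),

$$Rm-\ln N\ge600\sqrt{LRm}\ge600\,\sigma h^2\epsilon m\ge300\,\sigma\beta\epsilon m .$$

Hence $(1-9\sigma)\bar\epsilon\le(1-299\sigma)\epsilon\le(1-9\sigma)(1-290\sigma)\epsilon$. ■

**Lemma 4** With probability at least $1-e^{-L}$, $d_0<6\epsilon$.

PROOF: Apply (2) with tolerance $6\epsilon$. The exponent satisfies

$$6\epsilon c_0\lceil m/2\rceil\ge1.5h^2\epsilon m\ge Rm\ge\ln N+L.\qquad\blacksquare$$

**Lemma 5** Fix any sample for which $\bar\epsilon\le(1-290\sigma)\epsilon$. Then step 3 draws a good candidate with probability at least $1-e^{-L}$.

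PROOF: For a random candidate $(t,g)$ with error $d$, put $Y=(1-d/\epsilon)/(32\sigma_t)$. At level $i$ the candidate is good exactly when $Y>i$. It suffices to find $i\in\{1,\dots,J\}$ with $\Pr[Y>i]\ge4^{-i}$, since that level has at least $4^iL$ independent draws.

Suppose there is no such $i$. We have $\sigma_t\le\sigma\sqrt{3m/(m-t+1)}$, and $(m-t+1)/m$ stochastically dominates a uniform variable on $[0,1]$. So for every event $A$,

$$E[\sigma_t\mathbf 1_A]\le\sigma\int_0^{\Pr[A]}\sqrt{3/s}\;ds\le4\sigma\sqrt{\Pr[A]}.$$

Furthermore, it is always true that

$$1-d/\epsilon\le32\sigma_t\sum_{i=0}^{J-1}\mathbf 1[Y>i]+\mathbf 1[Y>J].$$

Taking expectations gives

$$290\sigma\le1-\bar\epsilon/\epsilon\le128\sigma\sum_{i\ge0}2^{-i}+4^{-J}\le257\sigma,$$

a contradiction. ■

**Lemma 6** Given that $d_0<6\epsilon$, with probability at least $1-e^{-L}$ every candidate with $\tau\le1$ satisfies

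$$|\hat a-h_0(d-d_0)|\le\tau h(\epsilon+d),$$

where $d$ is its error.

PROOF: Fix one draw at level $i$, and condition on $t$, $g$, and $g_0$. These do not depend on the examples in the window of $t$. Thus $\hat a$ is an average of $n_t$ independent variables in $[-1,1]$. By (1) their mean is $h_0(d-d_0)$, and their variance is at most $d(g,g_0)\le d+6\epsilon$.

By Lemma 9, except with probability $2e^{-4iL}$ the deviation is at most

$$h\sigma_t\sqrt{8i\epsilon(d+6\epsilon)}+8ih^2\epsilon\sigma_t^2\ \le\ 7i\sigma_th(\epsilon+d)+i\sigma_th\epsilon\ \le\ \tau h(\epsilon+d).$$

Here we used $\sigma_t\le1/8$, which follows from $\tau\le1$. Since $L>2$, the failure probabilities sum to at most $\sum_i2\lceil4^iL\rceil e^{-4iL}\le e^{-L}$. ■

## 4. Can any procedure do better?

We use the following standard form of the strong converse.

**Lemma 7** Let $P_1,\dots,P_N$ and $Q$ be distributions on examples. Suppose that under each $P_j$ the variable $\ln(P_j/Q)$ has mean at most $R'$ and variance at most $V'$. Suppose also that any one output counts as a success for at most $B$ indices $j$. Then for every $a>0$, a procedure using $m$ examples has success probability, averaged over $j$, at most

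$$\frac{mV'}{a^2}+\frac BN\,e^{mR'+a}.$$

PROOF: By Chebyshev's inequality, the log-likelihood ratio of the sample exceeds $mR'+a$ with $P_j^m$-probability at most $mV'/a^2$. On all other samples, $P_j^m\le e^{mR'+a}Q^m$. Under $Q^m$, the probabilities of success for the $N$ indices sum to at most $B$. ■

In both proofs below, $\eta_0=\eta$, $b=\sqrt{\ln N}\ge1$, and $a=tb/2$.

PROOF OF THEOREM 1(b): Let the points $(p_s,q_s)$, with probabilities $\pi_s>0$, attain the minimum defining $\Psi(\epsilon)$. The function $\Phi-\beta\Delta$ is at least $-\alpha$ on $T$, and its average over these points is $-\alpha$. So it equals $-\alpha$ at each of them. Consequently $p_s=p(q_s)$, and equality holds in Lemma 1.

The universe consists of the pairs $(s,z)$ with $z\in\{0,1\}^N$, and the rules are $g_j(s,z)=z_j$. When the target is $g_j$, draw $s$ from $\pi$. Then let the coordinates be independent, with $z_j=1$ with probability $p_s$ and every other coordinate equal to 1 with probability $q_s$. Every other rule has error exactly $\epsilon$, so for a proper procedure $B=1$.

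Let $P_j$ be the resulting distribution on examples. Under $Q$, draw $s$ from $\pi$, let all coordinates independently equal 1 with probability $q_s$, and let the label independently equal 1 with probability $\eta+hp_s$. Then $P_j/Q$ is precisely the factor $u$ in (5), with

$$(w,r)=\begin{cases}(1-q_s,\,1-p_s)&\text{if }z_j=1,\\ (q_s,\,p_s)&\text{if }z_j=0.\end{cases}$$

Under $P_j$ we have $Ew=\epsilon$. Given $(s,z_j)$, the mean of $\ln u$ is $\beta w-\alpha$ by Lemma 1. Its variance is at most $2V(r)\le16h^2w$, by Lemma 8 and (8). Hence $\ln u$ has mean $R$ and variance at most $16h^2\epsilon+\beta^2\epsilon\le20R$.

Since $mR\le b^2-2a$, Lemma 7 bounds the average success probability by

$$20b^2/a^2+e^{-a}\ \le\ 80/t^2+1/a^2\ \le\ 84/t^2.\qquad\blacksquare$$

PROOF OF THEOREM 3, PART (b): We may assume $t\ge10$. The universe is $\{0,1\}^N$ together with one extra point. The rules are the coordinate functions, extended by 0 at the extra point. Spread probability $2\epsilon(1+1/b)\le1$ uniformly over the cube, and put the rest on the extra point.

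Regard rules as $\pm1$-valued functions on the uniform cube. A rule with error less than $\epsilon$ for target $j$ has correlation greater than $1/(b+1)\ge1/(2b)$ with the $j$th coordinate. The coordinates are orthonormal, so Bessel's inequality allows us to take $B=4b^2$.

Obtain $Q$ by replacing the labels on the cube with fair coin flips. Then $\ln(P_j/Q)$ equals $-X_{1/2}$ on the cube and 0 at the extra point. Its mean is $R'=(1+1/b)R$. By Lemma 8,

$$EX_{1/2}^2\le4k(1/2)+k(1/2)^2\le5k(1/2),$$

so its variance is at most $5R'\le10R$. Also $mR'\le b^2-(t-1)b$. Using $4b^2\le e^{2b}$, Lemma 7 bounds the average success probability by

$$40/t^2+4b^2e^{-(t/2-1)b}\ \le\ 40/t^2+e^{3-t/2}\ \le\ 100/t^2.\qquad\blacksquare$$

## 5. Classes of finite dimension

For a class of VC dimension $v$, the quantity $v\ln(1/\epsilon)$ plays the part of $\ln N$. The constant changes, however. The hard examples for Theorem 3 are those on which the weights are evenly divided. They occupy a region of probability $O(\epsilon)$, and when $v$ is fixed that region can be learned separately at lower-order cost.

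**Theorem 5** Fix $v\ge1$, $\eta\in(0,1/2)$, and $\delta\in(0,1)$. Over classes of VC dimension at most $v$, the worst-case number of examples that an unrestricted procedure needs to succeed with probability at least $1-\delta$ is

$$(1+o(1))\,\frac{v\ln(1/\epsilon)}{c_3\,\epsilon}\qquad(\epsilon\to0).$$

We use three known facts about such a class.

1. From $O((v+\ln(1/\delta))/\epsilon)$ correctly labeled examples, a deterministic procedure finds a rule of error at most $\epsilon$ with probability at least $1-\delta$ (Hanneke, 2016).
2. The class labels $n$ points in at most $(n+1)^v$ ways (Sauer, 1972).
3. For any given accuracy and confidence, a number of examples depending only on these and on $v$ suffices to estimate the disagreement rates of all rules in the class simultaneously (Vapnik & Chervonenkis, 1971).

The first step below is the covering device of Hopkins, Kane, Lovett, and Mahajan (2022). Treating a small region separately is an idea used by Bousquet and Zhivotovskiy (2021) and by Hanneke et al. (2026).

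PROOF: We begin with the upper bound. Fix a small $\gamma>0$. The letter $K$ denotes constants depending only on $\eta$. Constants in $O(\cdot)$ may depend on $v,\eta,\delta,\gamma$, but not on $\epsilon$ or the class. Each of the five steps is allowed failure probability $\delta/5$, and each step that draws examples draws fresh ones.

*Step 1: A finite cover.* Draw $O(1/\epsilon)$ points. Run the procedure of fact 1, with tolerance $\gamma\epsilon$, on every labeling of them that the class allows. This yields $N$ rules with $\ln N\le v\ln(1/\epsilon)+O(1)$. One of them, $f'$, has error at most $\gamma\epsilon$.

*Step 2: Weighting.* Apply the update of the unrestricted version to these rules for $m=\lceil v\ln(1/\epsilon)/(c_3\epsilon)\rceil$ examples. Let $w_t(x)$ be the weight opposing $f'$ at $x$, let $u_t$ be the factor applied to $f'$, and put

$$\kappa_t=E_x\big[k(w_t(x))\,\mathbf 1[f'(x)=f(x)]\big].$$

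We have $V(r)\le8k(r)$ for all $r$, because $k(1/2)\ge h^2/2$. Where $f'(x)=f(x)$, Lemma 8 and the bound $k\le c_3$ therefore give

$$E[u_t^{-\gamma}\mid x]\le1-\gamma(1-K\gamma)\,k(w_t(x)).$$

As in Lemma 2, this holds for every $\eta_0\le\eta$. At other points $u_t\ge\eta/(1-\eta)$, so $u_t^{-\gamma}\le1+K\gamma$. Thus, conditionally on the past,

$$E\,u_t^{-\gamma}\le\exp\big(-\gamma(1-K\gamma)\kappa_t+K\gamma^2\epsilon\big).$$

The argument of Lemma 3 now gives

$$(1-K\gamma)\sum_t\kappa_t\le\ln N+K\gamma\epsilon m+O(1).$$

For small $\epsilon$, the average of the $\kappa_t$ is therefore at most $(1+K\gamma)c_3\epsilon$.

*Step 3: Choosing times.* Draw $O(1)$ times uniformly from $\{1,\dots,m\}$. By Markov's inequality, one of them has $\kappa_t\le(1+K\gamma)c_3\epsilon$, with a larger $K$. Call such a time *good*.

*Step 4: One rule for each time.* Let $A_t=\{x:q_t(x)>\gamma\}$. Outside $A_t$, follow the heavier side. If this is wrong at a point where $f'=f$, then $w_t(x)\ge1-\gamma$. So for a good time the error outside $A_t$ is at most

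$$\gamma\epsilon+\kappa_t/k(1-\gamma)\le(1+K\gamma)\epsilon .$$

Similarly, $D(A_t)\le\gamma\epsilon+\kappa_t/k(\gamma)=O(\epsilon)$.

Inside $A_t$, use a rule of the original class with the fewest disagreements on those of $O(1/\epsilon)$ examples that fall in $A_t$. For a good time this adds error at most $\gamma\epsilon$. Indeed, there is nothing to prove if $D(A_t)\le\gamma\epsilon$. Otherwise the conditional error allowed is $\gamma\epsilon/D(A_t)$, which is bounded below independently of $\epsilon$. By fact 3 and (1), a bounded number of examples in $A_t$ achieves it, and $O(1/\epsilon)$ draws supply them.

*Step 5: Selection.* We now have $O(1)$ rules, one of which has error $d\le(1+K\gamma)\epsilon\le2\epsilon$. Choose the rule with the fewest disagreements on $n$ examples. By (1) and Chebyshev's inequality, a rule of error $d+z$ with $z\ge\gamma\epsilon$ is chosen with probability at most

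$$\frac{z+4\epsilon}{nh^2z^2}\le\frac5{nh^2\gamma^2\epsilon}.$$

So $n=O(1/\epsilon)$ suffices.

In all, $m+O(1/\epsilon)$ examples give error less than $(1+K\gamma)\epsilon$. Rescaling $\epsilon$ and letting $\gamma\to0$ proves the upper bound.

For the lower bound, take the uniform distribution on $v$ blocks of $n=\lfloor1/\epsilon\rfloor$ points each, with $\eta_0=\eta$. The rules are those with exactly one positive point in each block. This class has dimension $v$. Choose the target uniformly, and suppose

$$m\le(1-2\gamma)\,v\ln(1/\epsilon)/(c_3\epsilon).$$

Fix a block and condition on the target in the other blocks. Count an output as a success if it is exactly right on the fixed block. Apply Lemma 7 with $N=n$ and $B=1$, letting $Q$ be the distribution of examples when that block has no positive point. Then $R'=c_3/(vn)$ and $V'=O(1/n)$. For small $\epsilon$ we have $mR'\le(1-\gamma)\ln n$. With $a=(\gamma/2)\ln n$, the success probability is at most $O(1/\ln n)+n^{-\gamma/2}$.

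Since $v$ is fixed, with probability tending to 1 the output is wrong somewhere in every block. Its error is then at least $1/n\ge\epsilon$. ■

## 6. Remarks

The order of the sample size for finite classes was already known, so the gain over the best earlier bounds is a constant factor. Theorem 1(b) shows that no further gain in the leading term is possible. The result also separates three approaches that order-of-magnitude bounds cannot distinguish. For small tolerance, the best proper procedure is strictly better than minimizing disagreements, and the best unrestricted procedure is strictly better again.

We have not optimized the constant 600 in (3), so that bound improves on (2) only when $\ln N$ is very large compared with $\ln(8/\delta)$. The lower bounds concern the hardest class of a given size or dimension, and particular classes may be easier. The procedure $W$ maintains all $N$ weights, so it does not address the computational cost of learning exponentially large classes.

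Two questions remain open. One is the exact rate when $\ln(1/\delta)$ is comparable to $\ln N$. The other is the constant in Theorem 5 when the procedure must be proper.

## References

Angluin, D., & Laird, P. (1988). Learning from noisy examples. *Machine Learning, 2*, 343–370.

Aslam, J. A., & Decatur, S. E. (1996). On the sample complexity of noise-tolerant learning. *Information Processing Letters, 57*, 189–195.

Ben-David, S., Pál, D., & Shalev-Shwartz, S. (2009). Agnostic online learning. *Proceedings of COLT*.

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration inequalities*. Oxford University Press.

Bousquet, O., & Zhivotovskiy, N. (2021). Fast classification rates without standard margin assumptions. *Information and Inference, 10*.

Brânzei, S., & Peres, Y. (2019). Online learning with an almost perfect expert. *Proceedings of the National Academy of Sciences, 116*.

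Cesa-Bianchi, N., Conconi, A., & Gentile, C. (2004). On the generalization ability of on-line learning algorithms. *IEEE Transactions on Information Theory, 50*, 2050–2057.

Diochnos, D. I. (2026). Fundamentals for binary classification under label noise. arXiv:2611.25372.

Gentile, C., & Helmbold, D. P. (1998). Improved lower bounds for learning from noisy examples: An information-theoretic approach. *Proceedings of COLT* (pp. 104–115).

Hanneke, S. (2016). The optimal sample complexity of PAC learning. *Journal of Machine Learning Research, 17*(38), 1–15.

Hanneke, S., Wang, H., & Xu, M. (2026). Optimal learning under Tsybakov noise. arXiv:2608.08416.

Haussler, D., Kearns, M., & Schapire, R. E. (1994). Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning, 14*, 83–113.

Hopkins, M., Kane, D. M., Lovett, S., & Mahajan, G. (2022). Realizable learning is all you need. *Proceedings of COLT*.

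Karlin, A. R., & Peres, Y. (2017). *Game theory, alive*. American Mathematical Society.

Kontorovich, A., & Pinelis, I. (2019). Exact lower bounds for the agnostic probably-approximately-correct (PAC) machine learning model. *Annals of Statistics, 47*.

Laird, P. (1987). *Learning from good data and bad*. Doctoral dissertation, Yale University.

Littlestone, N. (1989). From on-line to batch learning. *Proceedings of COLT*.

Massart, P., & Nédélec, É. (2006). Risk bounds for statistical learning. *Annals of Statistics, 34*, 2326–2366.

Mathiasen, M. E., Qian, J., & Zhivotovskiy, N. (2026). An optimal agnostic PAC algorithm. arXiv:2608.06363.

Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory A, 13*, 145–147.

Simon, H. U. (1996). General bounds on the number of examples needed for learning probabilistic concepts. *Journal of Computer and System Sciences, 52*, 239–254.

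Vapnik, V. N., & Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications, 16*, 264–280.

Wolfowitz, J. (1957). The coding of messages subject to chance errors. *Illinois Journal of Mathematics, 1*, 591–606.

Zhang, T. (2005). Data dependent concentration bounds for sequential prediction algorithms. *Proceedings of COLT*.

Zhivotovskiy, N., & Hanneke, S. (2016). Localization of VC classes: Beyond local Rademacher complexities. arXiv:1606.00922.

## Appendix: Fluctuation bounds

The first lemma makes Theorems 1 and 3 uniform in the noise bound. Recall that $V(r)=2k(r)$ for $r\le1/2$ and $V(r)=4h^2$ otherwise.

**Lemma 8** Let $X_r$ be as in (5), with its second case occurring with probability $\eta$. For $0\le r\le1$ and $0\le\rho\le1/2$,

$$\ln E\,e^{\rho X_r}\le-\rho k(r)+\rho^2V(r),\qquad \operatorname{Var}X_r\le2V(r).$$

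PROOF: The second inequality follows from the first by letting $\rho\to0$.

Put $\varphi(x)=e^x-1-x$, and let $0\le s\le1$. For $x\ge0$, the power series gives $\varphi(sx)\le s^2\varphi(x)$. For $-\ln2\le x\le0$, Taylor's formula gives $\varphi(sx)\le s^2x^2/2\le2s^2\varphi(x)$.

Suppose $r\le1/2$. Then $X_r\ge-\ln2$. Since $Ee^{X_r}=1$, we have $E\varphi(X_r)=k(r)$. Hence

$$E\,e^{\rho X_r}=1-\rho k(r)+E\varphi(\rho X_r)\le1-\rho k(r)+2\rho^2k(r).$$

Suppose $r>1/2$, and put $\ell=\ln\frac{1-\eta}\eta$. Then $X_r+k(r)=\omega(\xi-\eta)$, where $0\le\omega\le2\ell$ and $\xi$ is a Bernoulli variable with mean $\eta$. Therefore

$$\ln E\,e^{\rho\omega(\xi-\eta)}\le\eta\,\varphi(\rho\omega)\le\eta\,\varphi(2\rho\ell)\le4\rho^2\eta\,\varphi(\ell).$$

With $z=h/\eta$, the inequality $\ln(1+z)\ge2z/(2+z)$ gives

$$\eta\,\varphi(\ell)=\eta\big(z-\ln(1+z)\big)\le\frac{\eta z^2}{2+z}=h^2.\qquad\blacksquare$$

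The second lemma is a form of Bernstein's inequality (see Boucheron, Lugosi, & Massart, 2013, Chapter 2).

**Lemma 9** Consider $n$ independent, identically distributed variables in $[-1,1]$ with variance at most $s^2$. For every $x>0$, with probability at least $1-2e^{-x}$ their average differs from its expectation by at most

$$\sqrt{2s^2x/n}+2x/n .$$
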